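\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{malgorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newenvironment{proofof}[1]{\medskip\noindent{\bf\large The proof of Theorem \ref{#1}:}}{\hfill$\Box$\medskip}
\newcommand{\xo}{x^{\rm LS}}
\newcommand{\Sb}{\overline{S}}
\newcommand{\tb}{\overline{t}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\T}{\mathbb{T}}

\title{Sharp signal thresholds for computing the group zero-norm regularized estimator by exact penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GEP-MSCRA of Bi and Pan is a multi-stage convex relaxation of a penalty problem which, for a large penalty factor, has the same global minimizers as group zero-norm regularized least squares. Its oracle property was proved for factors that turn out to be too small for this exactness. We determine, up to constants, what exactness costs in worst-case signal strength. Let the groups be orthonormal and of fixed size, the noise independent and sub-Gaussian with group noise level $K$, the restricted strong convexity constant $\kappa$ small, and the number $r$ of active groups large in terms of $\kappa$. Allow the best tuning and any number of stages after a group Lasso start. The signal needed to reach the oracle estimator is then of order $K/\kappa$ for a fixed penalty factor, $K/\kappa^2$ for a fixed factor that is exact for all data, and $(K/\kappa)\exp\sqrt{\ln g\ln r}$ for a factor multiplied by a fixed $g>1$ at every stage. Doubling thus costs $2^{\sqrt{\log_2 r}}$. Each lower bound holds on one instance, with non-identically distributed noise, for all the tunings concerned at once. We also show that $K/\kappa^{3/2}$ is the threshold for some exact penalty, separable or not, to have the oracle estimator as its only global and only sparse local minimizer, even under Gaussian noise.
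\end{abstract}

\section{Introduction}

In regression with grouped covariates one observes
\[
 b={\textstyle\sum_{i=1}^m}A_i\overline{x}_i+\varepsilon,
\]
where $A_i\in\mathbb{R}^{n\times d}$ holds the covariates of the $i$th group, $\overline{x}_i\in\mathbb{R}^d$ is unknown and $\varepsilon$ is noise. Write $\Sb=\{i:\overline{x}_i\ne0\}$, $r=|\Sb|$ and $\bmin=\min_{i\in\Sb}\|\overline{x}_i\|$. The usual benchmark is the oracle estimator $\xo$, the least squares fit on the groups in $\Sb$. A natural way to aim at it is the group zero-norm regularized estimator
\begin{equation}\label{zero}
 \widehat{x}\in\mathop{\arg\min}_{x\in\mathbb{R}^{md}}\big\{f(x)+\nu^{-1}\|\mathcal{G}(x)\|_0\big\},
 \qquad f(x)=\frac{1}{2n}\|Ax-b\|^2,
\end{equation}
where $A=[A_1\,\cdots\,A_m]$ and $\mathcal{G}(x)=(\|x_1\|,\ldots,\|x_m\|)$.

Two lines of work replace the zero-norm by a continuous penalty. In optimization one asks that the replacement be \emph{exact}, that is, preserve the global minimizers \cite{SBA15,SBA17,CGO}. In statistics one asks that a sequence of weighted Lasso problems reach $\xo$ \cite{TZhang,FXZ}. Bi and Pan \cite{BP} brought the two together. They derived a family of penalties that become exact when a penalty factor $\rho$ is large, and proposed the multi-stage convex relaxation GEP-MSCRA for them. Under restricted strong convexity (RSC) with constant $\kappa$, they proved that it reaches $\xo$ when $\bmin$ is of order $K/\kappa$, where $K$ is the noise level of a group.

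These two results concern disjoint ranges of $\rho$ (Remark \ref{rem-disjoint}), and the implementation in \cite{BP} doubles $\rho$ at every stage. We ask whether the statistical guarantee extends to an exact $\rho$ or to a growing one. It extends to neither, and we find the loss in each case. The statements below are worst-case statements for orthonormal groups of fixed size, independent sub-Gaussian noise, small $\kappa$, and $r$ large in terms of $\kappa$. The algorithm starts from a group Lasso and may run for any number of stages.
\begin{itemize}
\item {\bf A fixed penalty factor needs $\bmin\asymp K/\kappa$.} No tuning improves the order of the condition in \cite{BP}.
\item {\bf Exactness costs a factor $1/\kappa$.} If $\rho$ is fixed and the penalty is exact for all data, the threshold is $K/\kappa^2$.
\item {\bf Geometric growth costs a factor $\exp\sqrt{\ln g\ln r}$.} This is the loss when $\rho$ is multiplied by a fixed $g>1$ at each stage. It exceeds every power of $\ln r$, and starting from a very small $\rho$ does not avoid it.
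\item {\bf Every exact penalty bears part of the cost.} A suitable exact penalty has $\xo$ as its only global and only sparse local minimizer when $\bmin\gtrsim K/\kappa^{3/2}$. Below this order, no penalty that is exact for all data guarantees this, even under Gaussian noise.
\end{itemize}
By comparison, $\widehat{x}$ itself equals $\xo$ with high probability, for a suitable $\nu$, once $\bmin\ge5K/\sqrt{\kappa}$ (Lemma \ref{lem-zero}; see \cite{ZZ} for results of this kind).

The closest earlier work on exact penalties gives sufficient conditions. For $d=1$, Carlsson, Gerosa and Olsson \cite{CGO} exclude other sparse stationary points of the penalty of \cite{SBA15} when $\bmin\gtrsim\kappa^{-2}\|\varepsilon\|/\sqrt{n}$. Their noise is deterministic and their $\kappa$ is a sparse eigenvalue. The admissible range of parameters was enlarged in \cite{CFS}. On the negative side, Zhang, Wainwright and Jordan \cite{ZWJ} use correlated pairs of columns to produce local minimizers with poor prediction error for separable penalties, and we borrow such pairs in Theorem \ref{thm-land}. Bi, Yang and Pan \cite{BYP} give small examples in which multi-stage methods miss the oracle estimator. We know of no earlier matching bounds for the cost of exactness or of a growing penalty factor.

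Our upper bounds adapt the recursion of \cite{TZhang,BP}, counting missed groups and false groups separately. Most of the work lies in the lower bounds, which must also defeat tunings chosen from the data. We build a tree of active variables in which the shrinkage bias of one node hides a whole subtree. Each stage uncovers one more level of some branch, until the penalty is too large for its last variable ever to enter. Revealing one level per step is the idea behind the zero-chains of oracle complexity \cite{CDHS}.

We end the introduction with some notation. Put $X=A/\sqrt{n}$, $y=b/\sqrt{n}$ and $\xi=\varepsilon/\sqrt{n}$. The groups are always \emph{orthonormal}, meaning $X_i^{\T}X_i=I_d$. A \emph{false group} of $x$ is an index $i\notin\Sb$ with $x_i\neq0$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

\section{When is a penalty exact?}

Fix $\phi$ in the family $\Phi$ of \cite{BP}. Thus $\phi$ is closed and convex, is finite near $[0,1]$, has a unique minimizer $t^*$ on $[0,1]$, and satisfies $\phi(t^*)=0$ and $\phi(1)=1$. Let $\tb$ be the least point of $[t^*,1)$ with $1/(1-t^*)\in\partial\phi(\tb)$. Eliminating the dual variable from the penalty problem of \cite{BP} leaves $f+P_{\nu,\rho}$, where
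\[
 P_{\nu,\rho}(x)=\sum_{i=1}^mp(\|x_i\|),\qquad
 p(t)=\frac1\nu\min_{0\le w\le1}\{\phi(w)+\rho(1-w)t\}.
\]
The group SCAD, MCP and capped $\ell_1$ penalties are examples. We describe $p$ by its slope at zero and the point where it becomes flat:
\begin{equation}\label{lt}
 \lambda=(1-t^*)\rho/\nu,\qquad \theta=\phi'_-(1)/\rho .
\end{equation}
The map $(\nu,\rho)\mapsto(\lambda,\theta)$ is a bijection of $(0,\infty)^2$. For $s\ge0$ fix a minimizer $w(s)$ of $\phi(w)-\phi'_-(1)sw$ over $[0,1]$, and put
\[
 v(s)=\frac{1-w(s)}{1-t^*},\qquad
 \gamma=\min\Big\{1-\tb,\ \frac{1}{(1-t^*)\phi'_-(1)}\Big\}\in(0,1].
\]
Monotonicity of $\partial\phi$ shows that $v$ is positive on $[0,1)$ and that
\begin{equation}\label{v}
 0\le v\le1,\qquad v(0)=1,\qquad v\ge1-\tb\ge\gamma\ \text{ on }[0,\gamma),\qquad v=0\ \text{ on }(1,\infty).
\end{equation}
The function $p$ is concave, with supergradient $\lambda v(t/\theta)$ at $t$. Also $p(0)=0$, and $p(t)=1/\nu$ precisely when $t\ge\theta$. Hence
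\begin{equation}\label{pbound}
 \gamma^2\lambda t\le p(t)\le\lambda t\quad(0\le t\le\theta),\qquad
 \gamma^2\lambda\theta\le1/\nu\le\lambda\theta .
\end{equation}

Call a function $P:\mathbb{R}^{md}\to\mathbb{R}$ \emph{exact} at level $\nu$ if $f+P$ has the same global minimizers as \eqref{zero} for every design with orthonormal groups and every response. Put $\tau=\sqrt{2/\nu}$. The next two lemmas follow the characterization of separable exact penalties in \cite{SBA17}. We include proofs because we need groups and nonseparable $P$.

\begin{lemma}\label{lem-min}
If $P$ is exact at level $\nu$, then
$P(x)-P(0)\ge\frac12\sum_i\big[\tau^2-(\tau-\|x_i\|)_+^2\big]$.
Equality holds if every nonzero group of $x$ has norm greater than $\tau$.
\end{lemma}
\begin{proof}
Take $X=I$ and consider the finite convex functions
\[
 \Psi(y)=\max_x\{\langle y,x\rangle-\tfrac12\|x\|^2-P(x)\},\qquad
 \Psi_0(y)=\tfrac12{\textstyle\sum_i}(\|y_i\|^2-\tau^2)_+ .
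\]
A solution of \eqref{zero} is a subgradient of both at $y$. So their gradients agree almost everywhere, and evaluating at $y=0$ gives $\Psi=\Psi_0-P(0)$. Therefore $P(x)-P(0)\ge\langle y,x\rangle-\frac12\|x\|^2-\Psi_0(y)$ for all $y$. Choose $y_i=\max\{\|x_i\|,\tau\}x_i/\|x_i\|$, with $y_i=0$ if $x_i=0$. This gives the inequality. In the stated equality case, $y=x$ and $x$ attains the maximum in $\Psi(y)$.
\end{proof}

\begin{lemma}\label{lem-exact}
If $P_{\nu,\rho}$ is exact at level $\nu$, then $\lambda\ge\theta$. If $\lambda\ge2\theta/\gamma^4$, then it is exact at level $\nu$.
\end{lemma}
\begin{proof}
In the first case, Lemma \ref{lem-min} gives $p(t)\ge\tau t-t^2/2$ near zero and $p(t)=1/\nu$ for $t>\tau$. Thus $\lambda\ge\tau\ge\theta$.

In the second case, \eqref{pbound} gives $\theta\le\tau\le\gamma^2\lambda$. So $t^2/2+p(t)$ exceeds $\tau t$ on $(0,\tau)$ and equals it at both ends. When one group moves along a ray, $f+P_{\nu,\rho}$ is $t^2/2+p(t)$ plus an affine function of its norm $t$. A group with norm in $(0,\tau)$ can therefore be moved to norm $0$ or $\tau$ with a strict decrease. At points without such groups the two objectives agree, and $P_{\nu,\rho}\le\nu^{-1}\|\mathcal{G}(\cdot)\|_0$ everywhere. Hence the minimizers coincide.
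\end{proof}

\section{GEP-MSCRA with a fixed or growing penalty factor}

Fix a growth factor $g\ge1$. In the notation above, the algorithm reads as follows.

\medskip\noindent
\fbox{\parbox{0.96\textwidth}{
\begin{malgorithm}\label{alg}{\bf (GEP-MSCRA with growth factor $g$)}
\begin{description}
\item[(S.0)] Choose a tuning $(\lambda_0,\nu,\rho_1)\in(0,\infty)^3$. For $k\ge1$ define $(\lambda_k,\theta_k)$ by \eqref{lt} with $\rho=g^{k-1}\rho_1$. Put $\ell_i^0=\lambda_0$ for all $i$, and $k=0$.
\item[(S.1)] (Stage $k$.) Compute $x^{k+1}\in\arg\min_x\{f(x)+\sum_i\ell_i^k\|x_i\|\}$.
\item[(S.2)] Put $\ell_i^{k+1}=\lambda_{k+1}v(\|x_i^{k+1}\|/\theta_{k+1})$, increase $k$ by one and return to (S.1).
\end{description}
\end{malgorithm}}}

\medskip\noindent
For $k\ge1$ we have $\lambda_{k+1}=g\lambda_k$ and $\theta_{k+1}=\theta_k/g$. A tuning is called \emph{exact} if $P_{\nu,\rho_1}$ is exact at level $\nu$.

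\begin{remark}
{\bf(a)} The theory in \cite{BP} has $g=1$. The implementation in \cite[Section 5.1]{BP} has $g=2$, computes $\rho_1$ from $x^1$, and places a numerical cap on $\rho$, which we omit.

\noindent{\bf(b)} We take the initial dual vector of \cite{BP} to have equal entries. That paper ties $\lambda_0$ to $1/\nu$. We leave $\lambda_0$ free because the tie depends on units: rescaling $b$ by $a$ rescales $\lambda_0$ by $a$ and $1/\nu$ by $a^2$.

\noindent{\bf(c)} We also omit the box constraint of \cite{BP}. Our hard designs have full column rank, so their iterates are bounded uniformly over all tunings and a large enough box is inactive.
\end{remark}

\section{Sharp statistical guarantees}

We use the cone of \cite{BP},
\[
 \mathcal{C}=\Big\{z:\ \sum_{i\notin S}\|z_i\|\le\frac{2}{1-\tb}\sum_{i\in S}\|z_i\|
 \ \text{ for some }S\supseteq\Sb\text{ with }|S|\le1.5r\Big\}.
\]
An \emph{instance} consists of a design, a true vector and a noise law satisfying the following.

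\begin{assumption}\label{ass}
The groups are orthonormal, $r\ge6$, and $\frac12\|Xz\|^2\ge\kappa\|z\|^2$ for all $z\in\mathcal{C}$, where $\kappa>0$. The entries of $\varepsilon$ are independent, and $\mathbb{E}e^{t\varepsilon_j}\le e^{\sigma^2t^2/2}$ for all $j$ and $t$.
\end{assumption}
Orthonormality forces $\kappa\le1/2$. Define
\[
 K=3\sigma\sqrt{(d+\ln m)/n},\qquad E=\exp\sqrt{\ln g\,\ln r}.
\]
Thus $E=1$ for $g=1$, and $E=2^{\sqrt{\log_2r}}$ for $g=2$. Theorems \ref{thm-land} and \ref{thm-up} are proved in Appendix B, and Theorem \ref{thm-low} in Appendix C.

\begin{remark}\label{rem-disjoint}
The oracle property in \cite[Theorem 4.3]{BP} assumes $\rho^2\le4\kappa\nu/((1-t^*)(1+3\sqrt5))$. This gives $\lambda<\kappa\theta$, so the penalty is not exact, by Lemma \ref{lem-exact}. Nor can $\rho$ exceed the data-dependent threshold of \cite[Theorem 2.1]{BP}. That would give $\lambda>L_f$, where $L_f$ is the Lipschitz constant of $f$ on a box containing $0$ and $\xo$. Since $f(0)-f(\xo)\ge\kappa\|\xo\|^2$, we would get $\theta>\|\xo\|$. All weights at $\xo$ would then be positive, and a nonzero $\xo$ could not be a fixed point.
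\end{remark}

\subsection{Local minimizers of exact penalties}

Say that $P$ \emph{isolates the oracle} if $\xo$ is the unique global minimizer of $f+P$ and is its only local minimizer with at most $r/2$ false groups.

\begin{theorem}\label{thm-land}
{\bf(a)} There is $C=C(\phi)$ such that, on every instance with $\bmin\ge CK\kappa^{-3/2}$, an exact penalty $P_{\nu,\rho}$ determined by $\phi,K,\kappa$ isolates the oracle with probability at least $1-1/m$.

\noindent{\bf(b)} For all $\kappa\le10^{-4}$, $d\ge1$ and $r\ge6$ there is an instance with $m=3r$, i.i.d.\ Gaussian noise and $\bmin=K\kappa^{-3/2}/100$ on which, with probability tending to one as $r\to\infty$, no exact penalty at any level isolates the oracle.
\end{theorem}

\subsection{Reaching the oracle estimator}

\begin{theorem}\label{thm-up}
There is $C=C(\phi,g)$ such that the following holds on every instance.
\begin{itemize}
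\item[\bf(a)] If $\bmin\ge CKE/\kappa$, there is a tuning such that, with probability at least $1-1/m$, $x^k=\xo=\widehat{x}$ for all large $k$.
\item[\bf(b)] If $g=1$ and $\bmin\ge CK/\kappa^2$, there is an exact tuning with the same property.
\end{itemize}
These tunings depend only on $\phi,g,r,K$ and $\kappa$.
\end{theorem}

Our main result is that neither condition can be weakened by more than a constant. Say that a tuning \emph{fails} if $\liminf_k\|x^k-\xo\|>0$.

\begin{theorem}\label{thm-low}
There are $c,\kappa_0>0$, depending only on $\phi$ and $g$, such that the following holds for all $\kappa\le\kappa_0$, $d\ge1$ and $r\ge r_0(\phi,g,\kappa,d)$.
\begin{itemize}
\item[\bf(a)] There is an instance with $\bmin\ge cKE/\kappa$ on which, with probability at least $1-0.9^r$, all tunings fail.
\item[\bf(b)] If $g=1$, there is an instance with $\bmin\ge cK/\kappa^2$ on which, with probability at least $1-0.9^r$, all exact tunings fail.
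\end{itemize}
Both designs have full column rank and $m\le r^{11}$.
\end{theorem}

\begin{remark}\label{rem-final}
{\bf(a)} One event serves all tunings in Theorem \ref{thm-low}. The theorem therefore covers cross-validation and any other rule that picks $(\lambda_0,\nu,\rho_1)$ from the data.

\noindent{\bf(b)} The noise entries in Theorem \ref{thm-low} are skewed two-point variables, random signs and zeros. Assumption \ref{ass} allows this, as does the noise assumption of \cite{BP}. We do not prove Theorem \ref{thm-low} for i.i.d.\ Gaussian noise.

\noindent{\bf(c)} Both losses can be avoided by waiting. For $g=1$, the proof of Theorem \ref{thm-up}(a) gives $x^k=\xo$ for $k\ge\frac12\log_2r+2$. It also shows that $\xo$ remains a fixed point for every larger $\rho$. Holding $\rho$ fixed for that many stages and then raising it ends with an exact penalty, and needs only $\bmin\ge CK/\kappa$.
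\end{remark}

\section{Conclusions}

Under Assumption \ref{ass}, for small $\kappa$ and large $r$, the signal condition of \cite{BP} has the optimal order for the GEP-MSCRA. A fixed exact penalty multiplies it by $1/\kappa$, and geometric growth of the penalty factor multiplies it by $\exp\sqrt{\ln g\ln r}$. It remains open whether these two thresholds are the same under i.i.d.\ Gaussian noise, and what they become for random designs.

\bigskip\noindent{\bf\large Appendix A}\medskip

This appendix bounds the noise. Put $\varsigma=\sigma/\sqrt{n}$. By \cite{HKZ}, a fixed matrix $Q$ of rank at most $j$ with $\|Q\|\le1$ satisfies
\begin{equation}\label{hkz}
 \mathbb{P}\{\|Q\xi\|^2>\varsigma^2(2j+3t)\}\le e^{-t}\qquad(t>0).
\end{equation}

\begin{alemma}\label{lem-noise}
Let $e=y-X\xo$. With probability at least $1-1/m$, we have $\max_i\|\xo_i-\overline{x}_i\|\le K/\sqrt{2\kappa}$ and
\begin{equation}\label{noise}
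 \langle e,Xz\rangle\le K\sqrt{j}\,\|Xz\|\quad\text{for all $j\ge0$ and all $z$ with at most $j$ false groups.}
\end{equation}
\end{alemma}
\begin{proof}
Let $\Pi_S$ project onto the span of the groups in $S$. If $F$ is the set of false groups of $z$, then $\langle e,Xz\rangle=\langle(\Pi_{\Sb\cup F}-\Pi_{\Sb})\xi,Xz\rangle$. Apply \eqref{hkz} with rank $d|F|$ and $t=3|F|\ln m$. The map $\xi\mapsto\xo_i-\overline{x}_i$ has rank at most $d$ and, by the RSC, norm at most $1/\sqrt{2\kappa}$. Apply \eqref{hkz} to it with $t=3\ln m$. The total failure probability is at most $\sum_{j\ge1}m^{-2j}+m^{-2}\le1/m$.
\end{proof}

\bigskip\noindent{\bf\large Appendix B}\medskip

The upper bounds rest on two lemmas. Except in the proof of Theorem \ref{thm-land}(b), we work on the event of Lemma \ref{lem-noise}.

\begin{alemma}\label{lem-zero}
If $0<\beta\le\bmin$ and $5K^2\le1/\nu\le\kappa\beta^2/4$, then $\|\xo_i\|\ge3\beta/4$ for $i\in\Sb$, and $\xo$ is the unique solution of \eqref{zero}.
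\end{alemma}
\begin{proof}
The first claim holds because $K/\sqrt{2\kappa}\le\beta/4$. Let $x$ have objective value at most that of $\xo$. Put $\delta=x-\xo$, let $F$ be the set of false groups of $x$, and let $U=\{i\in\Sb:x_i=0\}$. By \eqref{noise},
$f(x)-f(\xo)=\frac12\|X\delta\|^2-\langle e,X\delta\rangle\ge\frac14\|X\delta\|^2-K^2|F|$. Hence
\[
 \tfrac14\|X\delta\|^2+\tfrac45|F|/\nu\le|U|/\nu .
\]
So $|F|\le1.25r\le3\lfloor r/2\rfloor$. Adding to $\Sb$ the $\lfloor r/2\rfloor$ largest false groups, or all of them if there are fewer, shows that $\delta\in\mathcal{C}$. Since $|U|\le16\|\delta\|^2/(9\beta^2)$, we get $\frac12\kappa\|\delta\|^2\le\frac49\kappa\|\delta\|^2$, and so $\delta=0$.
\end{proof}

\begin{alemma}\label{lem-step}
Let $\lambda\ge2K/\gamma$ and $0\le\ell_i\le\lambda$. Let $T$ be disjoint from $\Sb$, with $|T|\le r/2$, and suppose $\ell_i\ge(1-\tb)\lambda$ outside $\Sb\cup T$. Put $U=\{i\in\Sb:\ell_i>0\}$. Then every minimizer $x$ of $f+\sum_i\ell_i\|x_i\|$ satisfies
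\[
 \|x-\xo\|\le K\sqrt{|T|/\kappa}+\lambda\sqrt{|U|}/(2\kappa).
\]
\end{alemma}
\begin{proof}
Put $\delta=x-\xo$, $O=(\Sb\cup T)^c$ and $a=\sum_{i\in O}\|\delta_i\|$. First-order optimality gives
\begin{equation}\label{basic}
 \|X\delta\|^2+(1-\tb)\lambda a\le\langle e,X\delta\rangle+\lambda{\textstyle\sum_{i\in U}}\|\delta_i\|.
\end{equation}
By \eqref{noise}, $X_i^{\T}e=0$ on $\Sb$ and $\|X_i^{\T}e\|\le K\le(1-\tb)\lambda/2$ elsewhere. Thus $\frac12(1-\tb)a\le\sum_{i\in\Sb\cup T}\|\delta_i\|$, and $\delta\in\mathcal{C}$. We next claim that
\[
 \langle e,X\delta\rangle\le K\sqrt{2|T|}\,\|X\delta\|+\sqrt2Ka .
\]
This is clear if $T=\emptyset$ or $a=0$. Otherwise we use Maurey's sampling argument \cite{Pisier}. Draw $i\in O$ with probability $\|\delta_i\|/a$, and form the vector equal to $a\delta_i/\|\delta_i\|$ on group $i$ and zero elsewhere. Replace $\delta_O$ by the mean of $|T|$ independent such vectors, obtaining $\widetilde\delta$. Then $\widetilde\delta$ has at most $2|T|$ false groups, $\mathbb{E}\widetilde\delta=\delta$ and $\mathbb{E}\|X\widetilde\delta\|^2\le\|X\delta\|^2+a^2/|T|$. Averaging \eqref{noise} proves the claim.

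Now \eqref{basic} yields $\|X\delta\|^2\le K\sqrt{2|T|}\|X\delta\|+\lambda\sqrt{|U|}\|\delta\|$. The RSC inequality $\|\delta\|\le\|X\delta\|/\sqrt{2\kappa}$ finishes the proof.
\end{proof}

Suppose that $\beta\le\bmin$ and
\begin{equation}\label{cond}
 \lambda\ge2K/\gamma,\qquad\theta\le\beta/4,\qquad5K^2\le1/\nu\le\kappa\beta^2/4 .
\end{equation}
Given $x$, let $x'$ be a minimizer for the weights $\lambda v(\|x_i\|/\theta)$, and put $T=\{i\notin\Sb:\|x_i\|\ge\gamma\theta\}$. Then $\sqrt{|T|}\le\|x-\xo\|/(\gamma\theta)$. For $i\in U$ we have $\|x_i\|\le\theta$ and so $\|x_i-\xo_i\|\ge\beta/2$. If $|T|\le r/2$, Lemma \ref{lem-step} and \eqref{v} therefore give
\begin{equation}\label{contract}
 \|x'-\xo\|\le q(\lambda,\theta)\|x-\xo\|,\qquad
 q(\lambda,\theta)=\frac{K}{\gamma\theta\sqrt\kappa}+\frac{\lambda}{\kappa\beta}.
\end{equation}

\begin{proofof}{thm-land}
(a) Take $\beta=CK\kappa^{-3/2}$, $\theta=4K/(\gamma\sqrt\kappa)$ and $\lambda=2\theta/\gamma^4$. The penalty is exact by Lemma \ref{lem-exact}. For large $C$, \eqref{pbound} gives \eqref{cond}, and $q\le1/2$. By Lemma \ref{lem-zero}, $\xo$ is the unique global minimizer. Since $p$ is concave, a local minimizer $x$ also minimizes the convex problem with weights $\lambda v(\|x_i\|/\theta)$. If $x$ has at most $r/2$ false groups, \eqref{contract} with $x'=x$ gives $x=\xo$.

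(b) Take an orthogonal sum of $r-2$ single groups and $r+1$ pairs of groups, with $X_i^{\T}X_j=-(1-2\kappa)I_d$ within each pair. Then $X^{\T}X\succeq2\kappa I$. The single groups and the two groups of one pair are active, all with the same coefficient vector of norm $\beta=K\kappa^{-3/2}/100$. For each pair, the vectors
\[
 \eta=(X_i+X_j)^{\T}\xi/\sqrt{4\kappa},\qquad \eta'=(X_i-X_j)^{\T}\xi/\sqrt{4-4\kappa}
\]
are independent $N(0,\varsigma^2I_d)$. By \eqref{hkz}, all of them have norm at most $K$ with probability tending to one. For an absolute constant $c'>0$,
\[
 \mathbb{P}\{\|\eta\|\ge K/6\}\ge\mathbb{P}\{\chi_1^2\ge\tfrac{1+\ln m}{4}\}\,\mathbb{P}\{\chi^2_{d-1}\ge\tfrac{d-1}{4}\}\ge c'm^{-1/4}.
\]
So, with probability tending to one, some inactive pair has $\|\eta\|\ge K/6$. Its least squares coefficients $\eta/\sqrt{4\kappa}\pm\eta'/\sqrt{4-4\kappa}$ have norm at least $\tau_0:=K/(24\sqrt\kappa)$. On the active pair, $\|X_i^{\T}y\|\le2\kappa\beta+2K<\tau_0$. Almost surely $\xo_i\ne0$ for all $i\in\Sb$.

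Let $P$ be exact, with $\xo$ as the unique global minimizer of $f+P$. Changing one group at a time in \eqref{zero} shows that $x=\xo$ has the following property:
\begin{equation}\label{strict}
 \nabla_if(x)=0\text{ and }\|x_i\|>\tau\ \text{ if }x_i\ne0,\qquad
 \|\nabla_if(x)\|<\tau\ \text{ if }x_i=0 .
\end{equation}
If $\tau<\tau_0$, add to $\xo$ the least squares fit of the inactive pair found above. If $\tau\ge\tau_0$, set the active pair to zero. By orthogonality the new point $x$ still satisfies \eqref{strict}. For small $h$, Lemma \ref{lem-min} and the convexity of $f$ give
\[
 (f+P)(x+h)-(f+P)(x)\ge\sum_{i:\,x_i=0}\big(\tau-\|\nabla_if(x)\|-\tfrac12\|h_i\|\big)\|h_i\|\ge0 .
\]
Thus $x\ne\xo$ is a local minimizer with at most two false groups.
\end{proofof}

\begin{proofof}{thm-up}
Let $\beta$ be the assumed lower bound on $\bmin$, and let $\lambda_0=2K/\gamma$. In (a) take $\lambda_1=\lambda_0$ and $\theta_1=\beta/4$. In (b) take $\theta_1=2K/(\gamma^2\kappa)$ and $\lambda_1=2\theta_1/\gamma^4$, which is exact. For large $C$, in both cases \eqref{cond} holds for every $(\lambda_k,\theta_k)$ with $k\ge1$, and
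\[
 \theta_1\ge\lambda_0/(\gamma\kappa),\qquad q_1:=q(\lambda_1,\theta_1)\le1/(2g^2E).
\]
Lemma \ref{lem-zero} gives $\widehat{x}=\xo$. Put $\Delta_k=\|x^k-\xo\|/(\gamma\theta_k)$. Lemma \ref{lem-step} with $T=\emptyset$ gives $\Delta_1\le\sqrt r/2$. Whenever $\Delta_k\le\sqrt r/2$, \eqref{contract} gives $\Delta_{k+1}\le q_1g^k\Delta_k$.

If $g=1$, then $\Delta_k\le2^{-k}\sqrt r$. If $g>1$, put $j=\lceil\log_gE\rceil+1$. Then $q_1g^k\le g^{k-j}$ and $j(j-1)\ge(\log_gE)^2=\log_gr$, so $\Delta_{j+1}\le\frac12\sqrt r\,g^{-j(j-1)/2}<1$. In both cases some $\Delta_k$ is less than one. Then $T=U=\emptyset$, so $x^{k+1}=\xo$ and $\Delta_{k+1}=0$. The same holds at all later stages.
\end{proofof}

\bigskip\noindent{\bf\large Appendix C}\medskip

The instance of Theorem \ref{thm-low} is an orthogonal sum of blocks, each of which defeats a range of tunings. We choose units so that $\varsigma^2=8/\ln(r-1)$. Put $\beta=c_0E/\kappa$ for part (a) and $\beta=c_0/\kappa^2$ for part (b). The small constant $c_0=c_0(\phi,g)$ is fixed below. Let $J$ be the least integer with $g^J>4/\gamma$ if $g>1$, and let $J=0$ if $g=1$. Define
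\begin{gather*}
 L=\lceil864/\gamma^2\rceil,\qquad \omega=\frac1{16\kappa},\qquad \omega_1=\frac1{136L\kappa},\qquad
 \alpha=\frac{\gamma\omega}{256g^{J+2}},\\
 \epsilon=\gamma/128,\qquad M=8\beta/\gamma,\qquad\Lambda=M/\omega=128\kappa\beta/\gamma .
\end{gather*}
Choose $\kappa_0$ so that $\alpha,\omega_1\ge2$. Throughout, $r$ is large in terms of $\phi,g,\kappa,d$. The numbers $\beta,M,\Lambda$ are $r^{o(1)}$, and they tend to infinity if $g>1$. We shall use that
\begin{equation}\label{smallbias}
 \lambda\le2g^{J+2}\Lambda\quad\Longrightarrow\quad2\alpha\lambda\le\beta/8 .
\end{equation}

A \emph{block} is a regression $y'=B\overline{z}+\xi'$ with scalar variables $z_a$, a matrix $B$ of full column rank, and integer multiplicities $s_a\ge1$. Put $\langle z,z'\rangle_s=\sum_as_az_az'_a$. The block is \emph{admissible} if the following hold.
\begin{itemize}
\item[(i)] For each $a$, either $s_a=1$ and $\|B_a\|=1$, or $s_a\ge2$ and $\|B_a\|^2\le s_a^2/2$.
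\item[(ii)] The inequality $\|Bz\|^2\ge8\kappa\|z\|_s^2$ holds either for all $z$, or for all $z$ with $\langle z,z^*\rangle_s=0$. In the second case the \emph{weak vector} $z^*$ has entries in $\{0,\pm1\}$, $\|z^*\|_s^2\ge Lr/4$ and $\|Bz^*\|^2\le8\kappa\|z^*\|_s^2$.
\end{itemize}

\begin{alemma}\label{lem-blocks}
Take admissible blocks whose variables with $\overline{z}_a\neq0$ have total multiplicity $r$. There is a design of full column rank, with $s_a$ orthonormal groups for each variable $a$ and RSC constant $\kappa$, on which Algorithm \ref{alg} acts as follows. All groups of $a$ equal $(z_a,0,\ldots,0)$ and share one weight $\ell_a$, and on each block $z$ minimizes
\begin{equation}\label{reduced}
 \tfrac12\|Bz-y'\|^2+{\textstyle\sum_a}s_a\ell_a|z_a| .
\end{equation}
\end{alemma}
\begin{proof}
Replace $z_a$ by coordinates $x_{a,1},\ldots,x_{a,s_a}$ with mean $z_a$. Keep the rows $Bz$. If $s_a\ge2$, add the noiseless rows $c_a(x_{a,j}-z_a)$ with response zero, where
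\[
 c_a^2=(1-\|B_a\|^2/s_a^2)/(1-1/s_a)\ge1/2 .
\]
The columns are then independent unit vectors. Let $X$ be the direct sum of these matrices, tensored with $I_d$, and place signal and noise in the first coordinate. Each stage has a unique minimizer. By induction it is invariant under permuting the copies of a variable and under changing the sign of the other $d-1$ coordinates. This gives \eqref{reduced}.

Let $\Pi$ project onto the span of the replicated weak vectors, tensored with $\mathbb{R}^d$. By (ii), $\|Xx\|\ge\sqrt{8\kappa}\|x\|$ on the kernel of $\Pi$, and $\|Xx\|\le\sqrt{8\kappa}\|x\|$ on its range. The weak vectors have disjoint supports, so for $x\in\mathcal{C}$
\[
 \|\Pi x\|\le\frac{\sum_i\|x_i\|}{\sqrt{Lr/4}}\le\frac3\gamma\sqrt{\frac{1.5r}{Lr/4}}\,\|x\|\le\frac{\|x\|}4 .
\]
Therefore $\|Xx\|\ge\sqrt{8\kappa}(\frac34-\frac14)\|x\|=\sqrt{2\kappa}\|x\|$.
\end{proof}

From now on we work with \eqref{reduced}. Its optimality condition is $B_a^{\T}(y'-Bz)=s_au_a$ with $u_a\in\ell_a\partial|z_a|$. The first kind of block rules out small penalty levels. It uses the link between $\ell_1$-penalized mean shifts and Huber's estimator \cite{SO}, which is biased under skewed noise.

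\begin{alemma}\label{lem-skew}
There are $r$ admissible blocks with $\overline{z}=0$, each of total multiplicity at most $2r^9$, such that with probability at least $1-0.9^r$ the following holds. Every tuning with $\lambda_k\le1$ and $\theta_{k+1}<r$ for some $k\ge0$ fails.
\end{alemma}
\begin{proof}
One block has a variable $z_0$ of multiplicity $Lr$ and variables $z_2,\ldots,z_{r^9}$ of multiplicity one. With $z_1:=0$, its loss is
\[
 \tfrac12{\textstyle\sum_{j=1}^{r^9}}(\xi_j-Lr^{-7}z_0-z_j)^2,\qquad\xi_j=4(1/r-I_j),
\]
where the $I_j$ are independent Bernoulli variables of mean $1/r$. It is admissible, with the coordinate vector of $z_0$ as weak vector. The Kearns--Saul inequality \cite{BK} states that $\mathbb{E}e^{t(I-\pi)}\le\exp\big(\frac{(1-2\pi)t^2}{4\ln((1-\pi)/\pi)}\big)$ for a Bernoulli variable $I$ of mean $\pi$. So each $\xi_j$ is sub-Gaussian with parameter $\varsigma$.

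Put $n_1=\sum_jI_j$. By the central limit theorem, the event $\{I_1=0,\ n_1\le r^8-r^4\}$ has probability at least $0.1$. Among $r$ independent blocks it occurs at least once with probability at least $1-0.9^r$. Consider such a block.

At a stage with level $\lambda$, put $a=4/r-Lr^{-7}z_0$. The residual of row $1$ is $a$. That of row $j\ge2$ is $a-4I_j$ clipped to $[-\ell_j,\ell_j]$. The residuals sum to $r^8u_0$, where $|u_0|\le\lambda$. Suppose the variables with $I_j=0$ have weight $\lambda$, as they do at stage $0$. Then $|a|\le\lambda$, since otherwise $(r^9-n_1)\lambda\le(n_1+r^8)\lambda$. So these variables are zero, and the supposition holds at every stage by induction. Consequently
\[
 (r^9-n_1)a\le r^8u_0+n_1\min\{\lambda,(4-a)_+\}.
\]
If $\lambda\le1$, this gives $a\le3/r$ and $z_0\ge r^6/L\ge r$. If $\ell_0=0$, it gives $a\le4n_1/r^9\le4/r-4/r^5$ and $z_0\ge4r^2/L\ge r$. Thus stage $k$ returns $z_0\ge r>\theta_{k+1}$. At all later stages $\ell_0=0$ and $z_0\ge r$.
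\end{proof}

The second kind of block rules out small thresholds. The bias of an active variable lifts many inactive ones above $\theta$, and the noise then keeps them there.

\begin{alemma}\label{lem-false}
There are two admissible blocks, each of total multiplicity $O(r)$ and with one active variable of multiplicity $\lceil r/8\rceil$ and value at least $r$, such that every tuning with $\lambda_0\ge1$, $1\le\lambda_1\le r$ and $\theta_1<\omega_1/2$ fails.
\end{alemma}
\begin{proof}
Let $s=\lceil r/8\rceil$ and $R\in\{r,r^2\}$. The active variable $z_0$ has multiplicity $s$ and value $\overline{z}_0=10L\omega_1R$. The inactive variables $z_+,z_-$ have multiplicity $Ls$ each. With $\mu=(z_++z_-)/2$ and a random sign $\chi$, the loss is
\[
 \frac{s}{2\omega_1}\big[(z_0-\overline{z}_0+4L\mu)^2+2L\mu^2\big]
 +\frac{\varsigma^2}2\Big(\frac{z_+-z_-}{\omega_1}-\chi\Big)^2 .
\]
The noise is $\varsigma\chi$, in the last row only. Condition (i) holds for large $r$. Condition (ii) holds with $z^*=(0,1,-1)$, because $z_0^2+2L\mu^2\le17L[(z_0+4L\mu)^2+2L\mu^2]$.

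Suppose all three weights equal $\lambda$. If $\lambda\ge30LR$, the optimality condition holds at zero. If $1\le\lambda\le R$, it holds at
\[
 z_0=\overline{z}_0-(4L+1)\omega_1\lambda,\qquad z_\pm=\omega_1(\lambda\pm\chi/2).
\]
These three values are at least $\omega_1/2>\theta_1$. The next stage is then unpenalized and returns $(\overline{z}_0,\chi\omega_1/2,-\chi\omega_1/2)$, and so does every later stage. If $\lambda_0\le r^2$, this sequence starts at stage $0$ in the block with $R=r^2$. Otherwise stage $0$ returns zero on the block with $R=r$, and the sequence starts there at stage $1$.
\end{proof}

The remaining blocks are noiseless \emph{tree blocks}. Take a rooted tree in which every node other than the root has a label $h\ge0$. A node holds one or two variables. Each variable $a$ has a coefficient $\alpha_a$, and a coupling $h_{N',a}$ to each child $N'$ of its node. There are three kinds of node.
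\begin{itemize}
\item A \emph{leaf} has no children and holds one variable, with $\alpha_a=\omega$.
\item A \emph{single} holds one variable, with $\alpha_a=\alpha$. Its coupling to a child with label $h$ is $h$.
\item A \emph{pair} holds two variables, with coefficients $\alpha$ and $2\alpha$. Their couplings to a child with label $h$ are $2\alpha-h$ and $2h-2\alpha$, which sum to $h$.
\end{itemize}
The root is a single or a leaf, with true value $\beta$ or $M$. All other variables have true value $M$. Let $\Sigma_N$ be the total multiplicity of the subtree rooted at $N$. Leaves have multiplicity $2$, and each variable of any other node $N$ has multiplicity
\begin{equation}\label{mult}
 s_N=\Big\lceil\sum_{N'\text{ child of }N}\Sigma_{N'}\Big(1+(\epsilon\alpha)^{-2}\sum_{a\in N}h_{N',a}^2\Big)\Big\rceil .
\end{equation}
Put $D={\rm Diag}(s_a)$ and define a symmetric matrix $H$ as follows. Its diagonal entries are the $\alpha_a$. If $a\in N$ and $a'$ lies in the subtree of a child $N'$ of $N$, then $H_{aa'}=h_{N',a}\sqrt{s_{a'}/s_a}$. Entries not fixed by these rules are zero. The block has matrix $B=H^{-1/2}D^{1/2}$, so its optimality condition reads
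\begin{equation}\label{kkt}
 z=\overline{z}-D^{-1/2}HD^{1/2}u .
\end{equation}
In \eqref{kkt}, a variable $a\in N$ subtracts the same amount $h_{N',a}u_a$ from every variable in the subtree of $N'$. Accordingly we define \emph{targets} $t_N$. The target of the root is its true value. For a child $N'$ of $N$,
\[
 t_{N'}=t_N-{\textstyle\sum_{a\in N}}h_{N',a}u_a,
\]
with $t_N$ replaced by $M$ when $N$ is the root.

\begin{alemma}\label{lem-tree}
A tree block is well defined and admissible. At every stage, each node $N$ and each $a\in N$ satisfy the following.
\begin{itemize}
\item[\rm(a)] If $N$ is a leaf, then $z_a+\omega u_a=t_N$. In particular $z_a=0$ if $|t_N|\le\omega\ell_a$.
\item[\rm(b)] We have $|z_a|+\alpha_a|u_a|\le\frac54|t_N|$. If $t_N>0$, then $u_a\ge\min\{\ell_a,3t_N/(4\alpha_a)\}$. If moreover $\alpha_a\ell_a\le t_N/4$, then $u_a=\ell_a$ and $z_a\ge t_N/2$.
\item[\rm(c)] If $N$ is a pair and both of its weights are at least $|t_N|/\alpha$, then $z$ vanishes on the whole subtree of $N$, whatever the other weights are.
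\end{itemize}
\end{alemma}
\begin{proof}
By \eqref{mult}, each node holds at least half the multiplicity of its subtree. So the entries of $H$ joining a node to its descendants exactly $j$ generations below have Frobenius norm at most $\epsilon\alpha2^{-(j-1)/2}$. For fixed $j$, these submatrices have disjoint rows and disjoint columns. Summing over $j$ and adding the transposes bounds the off-diagonal part of $H$ in norm by $7\epsilon\alpha\le\alpha/2$. The spectrum of $H$ thus lies in $[\alpha/2,2\omega]\subseteq[1,1/(8\kappa)]$. This gives $\|B_a\|^2\le s_a$, hence (i), and also (ii).

Part (a) is a row of \eqref{kkt}. For (b), let $V$ be the set of variables in the subtree of $N$, and put $\widetilde u=D^{1/2}u$. On $V$, \eqref{kkt} reads
\begin{equation}\label{sub}
 D_V^{1/2}z_V=D_V^{1/2}t_V-H_{VV}\widetilde u_V .
\end{equation}
Here all entries of $t_V$ equal $t_N$, except that $t_V=\overline{z}$ if $N$ is the root. Take the inner product with $\widetilde u_V$. Since $z_{a'}u_{a'}\ge0$ and $\Sigma_N\le3s_a$, we get $\|\widetilde u_V\|\le\frac2\alpha\sqrt{3s_a}\,\|t_V\|_\infty$. The off-diagonal part of row $a$ of $H_{VV}$ has norm at most $\epsilon\alpha$. Hence
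\[
 |z_a+\alpha_au_a-t_N|\le4\epsilon\|t_V\|_\infty\le|t_N|/4,
\]
where for the root we used $4\epsilon M=\beta/4$. Together with $u_a\in\ell_a\partial|z_a|$, this gives (b).

For (c), let $u'$ equal $(t_N/\alpha,\,t_N/(2\alpha))$ on $N$ and zero on the rest of $V$. For every label $h$,
\[
 \frac{2\alpha-h}{\alpha}+\frac{2h-2\alpha}{2\alpha}=1 .
\]
So $(0,u')$ also satisfies \eqref{sub}, and $|u'_{a'}|\le\ell_{a'}$ on $V$. Subtract the two equations and take the inner product with $\delta=D_V^{1/2}(u_V-u')$. This gives $0\le\sum_{a'\in V}s_{a'}z_{a'}(u_{a'}-u'_{a'})=-\delta^{\T}H_{VV}\delta$. Hence $\delta=0$ and $z_V=0$.
\end{proof}

\begin{proofof}{thm-low}
{\bf Step 1: the instance.} Take the blocks of Lemmas \ref{lem-skew} and \ref{lem-false}, together with the following trees.
\begin{itemize}
\item An \emph{isolated leaf} of value $\beta$.
\item A \emph{star}: its root is a single of value $M$, with one leaf for each label $0,1,\ldots,\lceil M\rceil$.
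\item If $g>1$, a \emph{deep tree}. Put $\zeta=\lceil M\rceil^{-3}$. The root is a single of value $\beta$, with one child for each label in $\zeta\mathbb{Z}\cap[1,M\zeta^{-J}/\gamma]$. Nodes of depth $1$ are singles and nodes of depth $2$ are pairs. Each of them has one child for each label in $\zeta\mathbb{Z}\cap[1,M/\gamma]$. A node of depth at least $3$ with label $h$ is a leaf if $h\le\omega/2$. Otherwise it is a pair with one child, of label $h/g$.
\end{itemize}
The first two trees have total multiplicity $r^{o(1)}$. We now bound that of the deep tree. For a pair $N$ of depth at least $3$, with label $h>\omega/2\ge2\alpha$ and child $N'$, \eqref{mult} gives
\[
 \Sigma_N\le6\big(1+5h^2/(\epsilon\alpha)^2\big)\Sigma_{N'}\le(C_1h/\omega)^2\Sigma_{N'},\qquad C_1=6\omega/(\epsilon\alpha).
\]
The constant $C_1$ depends only on $\phi$ and $g$. Put $l=\log_g(C_1\Lambda/\gamma)$. A subtree rooted at depth $3$ then has multiplicity at most
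\[
 2{\textstyle\prod_{j\ge0}}\,g^{2(l-j)_+}\le2g^{(l+1)^2}.
\]
At depths $0,1,2$, the couplings and the numbers of children are bounded by a power of $M$ that depends only on $J$. Since $M\le E^2$, these levels multiply the bound by at most $E^{C_2}$, with $C_2=C_2(J)>0$. Put $Y=\log_gE$, so that $g^{Y^2}=r$. As $\Lambda=128c_0E/\gamma$, we can choose $c_0$ so that $l+1\le Y-C_2$. The deep tree then has multiplicity at most
\[
 2g^{(Y-C_2)^2+C_2Y}=2r\,g^{C_2^2-C_2Y}=o(r).
\]
If $g=1$, choose $c_0$ instead so that $\Lambda\le1$ in part (a) and $\Lambda\le\omega_1/2$ in part (b).

Add noiseless orthonormal variables of value $\beta$ until there are exactly $r$ active groups, and apply Lemma \ref{lem-blocks}. This gives an instance with $m\le r^{11}$, $K\le30$ and $\bmin=\beta$. So the signal bounds hold with $c=c_0/30$. Active columns vanish on the noisy rows, so $\xo=\overline{x}$. We work on the event of Lemma \ref{lem-skew}, and suppose for a contradiction that some tuning (exact, in part (b)) does not fail.

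\medskip\noindent
{\bf Step 2: restrictions on the tuning.} The isolated leaf always takes values in $[0,\beta]$. If $\theta_k>M/4=2\beta/\gamma$ for all $k$, its weight is always at least $\gamma\lambda_1$ after stage $0$, and the tuning fails by Lemma \ref{lem-tree}(a). So there is a least $k_0\ge0$ with $\theta_{k_0+1}\le M/4$. By \eqref{v},
\begin{equation}\label{stillpen}
 \text{a variable that always satisfies $|z_a|\le2\beta$ has $\ell_a^{k_0}\ge\gamma\lambda_{k_0}$.}
\end{equation}
Lemma \ref{lem-skew} gives $\lambda_k>1$ for all $k\ge k_0$. Lemma \ref{lem-false} then gives
\begin{equation}\label{alt}
 k_0=0\quad\Longrightarrow\quad\lambda_1>r\ \text{ or }\ \theta_1\ge\omega_1/2 .
\end{equation}

\noindent
{\bf Step 3: the case $\lambda_{k_0+1}\ge g\Lambda$.} If $\lambda_{k_0}\ge\Lambda$, then \eqref{stillpen} and $\omega\gamma\Lambda\ge\beta$ show that stage $k_0$ sets the isolated leaf to zero. Its weight at each later stage $k$ is $\lambda_k\ge\Lambda$, so it stays zero and the tuning fails.

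Otherwise $k_0=0$ and $1<\lambda_0<\Lambda$. By \eqref{smallbias} and Lemma \ref{lem-tree}(b), at stage $0$ the root of the star has $u=\lambda_0$ and $z\ge M/2>\theta_1$. The leaf with label $\lfloor M/\lambda_0\rfloor$ has target in $[0,\lambda_0]$, so it is zero. At all later stages the root has weight zero and value at least $M/2$. The leaf then has target $M$ and weight at least $\Lambda=M/\omega$, so it stays zero. Again the tuning fails.

This settles $g=1$. In part (a), $\lambda_{k_0+1}>1\ge\Lambda$. In part (b), $k_0=0$ and $\lambda_1\ge\theta_1$ by Lemma \ref{lem-exact}, so \eqref{alt} gives $\lambda_1\ge\omega_1/2\ge\Lambda$.

\medskip\noindent
{\bf Step 4: entering the deep tree.} It remains to treat $g>1$ and $\lambda_{k_0+1}<g\Lambda$. Then \eqref{smallbias} applies at stages $k_0+1,\ldots,k_0+J+2$. Also $\theta_{k_0+1}\ge1$. This follows from \eqref{alt} if $k_0=0$, and from $\theta_{k_0+1}>M/(4g)$ otherwise.

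Let $u^k\ge0$ be the value of $u$ at the root of the deep tree at stage $k$. By Lemma \ref{lem-tree}(b) and \eqref{stillpen}, $u^{k_0}\ge\gamma$. Stage $k_0+J$ returns a root value of at least $\beta/2>\theta_{k_0+J+1}$. By induction, $u^k=0$ for all $k>k_0+J$. Choose $k_1\in[k_0,k_0+J]$ to maximize $u^k\zeta^{-k}$. Then
\[
 \gamma\zeta^J\le u^{k_1}\le M,\qquad u^k\le\zeta u^{k_1}\quad(k>k_1).
\]
For $0<u\le M$, the label \emph{matched} to $u$ is the largest $h\in\zeta\mathbb{Z}$ with $hu\le M$. It satisfies $1\le h\le M/u$ and
\[
 hu\in\mathcal{I}:=[(1-\zeta)M,\,M].
\]
Let $N_1$ be the child of the root whose label is matched to $u^{k_1}$. Its target lies in $[0,\zeta M]$ at stage $k_1$, and in $\mathcal{I}$ at every later stage.

At stage $k_1$, Lemma \ref{lem-tree}(b) gives $|u|\le\zeta M$ at $N_1$. So each child of $N_1$ has a target of modulus at most $\zeta M(1+M/\gamma)$. The values returned at $N_1$ and at its children therefore have modulus at most
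\[
 3\zeta M^2/\gamma<\gamma g^{-J}\le\gamma\theta_{k_1+1}.
\]
At stage $k_1+1$ all these variables have weight at least $\gamma\lambda_{k_1+1}>\gamma$. By \eqref{smallbias} and Lemma \ref{lem-tree}(b), $N_1$ then has $u=\ell\in[\gamma,M]$ and a value above $M/4$. From then on it has weight zero and a value above $M/4$. Let $N_2$ be the child whose label is matched to this $\ell$. At stage $k_1+1$ we have $|t_{N_2}|\le\zeta M\le\alpha\gamma$. By Lemma \ref{lem-tree}(c), that stage returns zero on the subtree of $N_2$.

\medskip\noindent
{\bf Step 5: one level per stage.} By \eqref{smallbias}, $\lambda_{k_1+2}\in[1,M]$. Let $N_3$ be the child of $N_2$ whose label is matched to $\lambda_{k_1+2}$, and let $N_4,N_5,\ldots$ be its successive descendants. Labels shrink by the factor $g$ while levels grow by it, so the labels $h_j$ of these nodes satisfy
\begin{equation}\label{match}
 h_{j}\lambda_{k_1+j-1}\in\mathcal{I}\qquad(j\ge3).
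\end{equation}
We claim the following for each $j\ge2$, down to the leaf. Stage $k_1+j-1$ returns zero on the subtree of $N_j$. At all later stages $N_1,\ldots,N_{j-1}$ have weight zero, and so $t_{N_j}=t_{N_1}\in\mathcal{I}$.

Step 4 proved this for $j=2$. Suppose it holds for a pair $N_j$, and put $\lambda=\lambda_{k_1+j}$. Then \eqref{smallbias} applies to $\lambda$. For $j=2$ this was noted in Step 4, and for $j\ge3$, \eqref{match} and $h_j>\omega/2$ give $\lambda\le2g\Lambda$. At stage $k_1+j$ all weights in the subtree of $N_j$ equal $\lambda$. By Lemma \ref{lem-tree}(b), both variables of $N_j$ have $u=\lambda$ and values above $M/4$. From then on they have weight zero and values above $M/4$. At stage $k_1+j$, \eqref{match} gives
\[
 |t_{N_{j+1}}|=|t_{N_j}-h_{j+1}\lambda|\le\zeta M\le\alpha\lambda .
\]
By Lemma \ref{lem-tree}(a) or (c), this stage returns zero on the subtree of $N_{j+1}$. The claim follows.

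Finally let $N_j$ be the leaf. From $h_j\le\omega/2$ and \eqref{match} we get $\lambda_{k_1+j-1}\ge\Lambda$. Stage $k_1+j-1$ sets the leaf to zero. At every later stage its target lies in $\mathcal{I}$ and, by induction, its weight is at least $M/\omega$. So it stays zero, although its oracle value is $M$. The tuning fails, which is the desired contradiction.
\end{proofof}

\end{document}
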